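# The Price of Bounded Noise in Learning-based Symbolic Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic model of a partly unknown control system can be built from intervals that are guaranteed to contain the unknown dynamics. We determine how many samples such intervals need. The unknown part has norm at most $B$ in the RKHS of a Gaussian kernel on $\mathbb R^n$, the noise is only known to be bounded by $\sigma\le B/8$, and the sampled states may be chosen freely in a compact set. No method can guarantee a half-width below $\sigma$. Let $N$ be the least number of exact linear measurements that determine a coordinate of the dynamics to within $2\sigma$ on the set. For $0<\eta\le1$ and every compact set, we prove that half-width $(1+\eta)\sigma$ takes between $N$ and $(Cn/\sqrt\eta)^nN$ noisy samples. A lower bound shows that this factor is optimal up to the absolute constant $C$. For small $\sigma/B$ and $\eta\ge2\sigma/B$, we extend the linear bound in $N$ to inverse multiquadric kernels. In the same range and in fixed dimension, any trajectory can be reduced to $O(\eta^{-(n+1)/2}N)$ samples at the cost of a factor $1+\eta$ in the noise bound. Finally, for $n\ge2$ we give a system on which the intervals of Hashimoto et al. need $\exp(\Omega(\sigma^{-n}))$ samples to certify half of the safe symbolic states, although polylogarithmically many freely chosen samples certify all of them.

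## 1 Introduction

Many cyber-physical systems must be proved safe before they operate. Symbolic control supplies such proofs by replacing the plant with a discrete model, solving a game on that model, and refining the winning strategy to a controller for the plant [2]. When part of the dynamics is unknown, the model has to be learned from data without losing the proof.

Hashimoto, Saoud, Kishida, Ushio and Dimarogonas [1] showed how to do this with deterministic guarantees. They assume bounded noise and an unknown term in a reproducing kernel Hilbert space (RKHS), for which they suggest Gaussian and inverse multiquadric kernels. Gaussian process (GP) regression gives an interval containing the unknown term at each state. These intervals are intersected over time and define the transitions. Their widths decide which controllers can be found, and the number of samples decides the cost of computing them.

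In this paper, we ask how far both quantities can be reduced together. In the worst case the half-width cannot fall below the noise bound $\sigma$. To get within a factor two of it, one needs at least the number $N$ of *noise-free linear measurements* that give accuracy $2\sigma$. Our results are as follows.

- For the Gaussian kernel, $B\ge8\sigma$ and freely chosen sample states, half-width $(1+\eta)\sigma$ is reached with $(Cn/\sqrt\eta)^nN$ samples on every compact set. Some sets need $(n/(100\sqrt\eta))^nN$ samples (Theorem 1).
- For both kernels, small $\sigma/B$ and $\eta\ge2\sigma/B$, the count is linear in $N$. Moreover, every trajectory contains $O(\eta^{-(n+1)/2}N)$ samples whose intervals are at least as tight as the best intervals for the whole trajectory under noise bound $(1+\eta)\sigma$ (Theorem 2). The constants depend on $n$ and the kernel.
- The intervals of [1] can be very far from this limit. On an explicit system with $n\ge2$, they need $\exp(c\sigma^{-n})$ samples where $\Theta((\ln\frac1\sigma/\ln\ln\frac1\sigma)^n)$ freely chosen samples are optimal (Theorem 3).

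Arbitrary compact sets matter here. The safe sets of [1] may be non-convex, and the states visited by a trajectory have no regularity at all.

*(Related works):* Closed-form deterministic error bounds are given in [3,4]. The smallest valid interval is computed in [5] for pointwise bounded noise and in [6] for energy-bounded noise, and a GP-based dual form is given in [7]. These results concern a given data set, whereas we ask how small the data set can be.

The closest results on our question concern the discretization of the uniform norm. On any $N$-dimensional function space, $2N$ points control this norm up to a factor $O(\sqrt N)$ [8]. A constant factor can be reached with exponentially many points, and some spaces of trigonometric polynomials require that many [9]. In our problem, these results give either half-width $O(\sqrt N\sigma)$ with $O(N)$ samples, or half-width $O(\sigma)$ with $e^{O(N)}$ samples. Small norming sets for polynomials are known on convex bodies [10] and, with a logarithmic loss, on compact sets and algebraic varieties [11,12]. Combined with a Taylor expansion, they bound the number of samples by a count of monomials. This gives the right order on a fixed convex body as $\sigma/B\to0$, but on thin sets $N$ can be much smaller. To our knowledge, no bound linear in $N$ and uniform over all sets was known.

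Several tools are borrowed. Bos and Vianello [13] controlled a uniform norm by a ratio of two Christoffel functions, and we use the analogous ratio of two GP variances. Improving a constant by taking powers appears in [11], and by Chebyshev polynomials in [14]. Log-determinant designs go back to [15], and sparsification is taken from [16,17]. The main new ingredients are Lemmas 3 and 4, which control *approximate* dimension under products of kernels, where counting monomials is of no use.

*Notation.* The Euclidean norm is $|\cdot|$, and $\mathsf T_j$ is the Chebyshev polynomial of degree $j$. By its recurrence, the absolute values of its coefficients sum to at most $3^j$. We write $\preceq$ for the positive semidefinite order on kernels and operators, and $zz^*$ for the operator $\langle z,\cdot\rangle z$. Compact sets are non-empty. Positive constants $c,C$ may change from line to line.

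## 2 Preliminaries

In this section we recall some facts on kernels and one result on sparsification.

### 2.1 Gaussian kernels

For $a>0$, let $\mathsf k_a(x,y)=e^{-a|x-y|^2}$ on $\mathbb R^\nu$. Its RKHS is $\mathcal H_a$, with norm $\|\cdot\|_a$, and $\phi_a^x=\mathsf k_a(\cdot,x)$ is a unit vector. The norm is translation invariant. The following facts are standard [18,19].

**(K1)** If $\mathsf k\preceq c^2\mathsf k'$, then $\|g\|_{\mathsf k'}\le c\|g\|_{\mathsf k}$. Products satisfy $\|gh\|_{\mathsf k\mathsf k'}\le\|g\|_{\mathsf k}\|h\|_{\mathsf k'}$. If $\mathsf k=\mathsf k'+\mathsf k''$, then every $g\in\mathcal H_{\mathsf k}$ splits as $g'+g''$ with $\|g'\|_{\mathsf k'},\|g''\|_{\mathsf k''}\le\|g\|_{\mathsf k}$.

**(K2)** If $a\le b$, then $\mathsf k_a\preceq(b/a)^{\nu/2}\mathsf k_b$, as one sees from the Fourier transforms.

**(K3)** The functions $e^a_\alpha(x)=\sqrt{(2a)^{|\alpha|}/\alpha!}\;x^\alpha e^{-a|x|^2}$, indexed by multi-indices $\alpha$, form an orthonormal basis of $\mathcal H_a$.

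### 2.2 Sparsification

**Lemma 1** ([17, Section 4], extending [16]). Let finitely many vectors $z_i$ in a Hilbert space satisfy $\|\sum_iz_iz_i^*\|\le2$ and $\sum_i\|z_i\|^2\le M$, where $M\ge1$. Then there are $c_i\ge0$, at most $CM$ of them non-zero, with $\|\sum_i(c_i-1)z_iz_i^*\|\le1/2$. The constant $C$ is absolute. □

## 3 Problem formulation

In this section we describe the system, recall how intervals yield a symbolic model, and define the two quantities to be compared.

### 3.1 System description

As in [1], consider
$$x_{t+1}=f(x_t,u_t)+d(x_t)+v_t,\qquad u_t\in\mathcal U,\quad\|v_t\|_\infty\le\sigma,\tag{1}$$
with a compact safe set $\mathcal X\subset\mathbb R^n$. The function $f$ is known and $L_f$-Lipschitz in $x$, and $d$ is unknown.

**Assumption 1.** Every coordinate of $d$ satisfies $\|d_i\|_{\mathsf k}\le B$. The kernel $\mathsf k$ is the Gaussian kernel $\mathsf k_1$ or the inverse multiquadric kernel $(1+|x-y|^2)^{-\gamma}$ with $\gamma>0$. Moreover, $0<\delta:=2\sigma/B\le1/4$. □

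Other length scales reduce to these by rescaling the argument of $d_i$. The constants in Theorems 1 and 2 do not depend on $\mathcal X$, so they do not depend on the length scale either.

### 3.2 Intervals, symbolic models and safety

Fix a coordinate $i$. Its training data $\mathcal D$ consists of the pairs $(x_t,y_t)$ with $y_t=x_{t+1,i}-f_i(x_t,u_t)$. Define
$$\mathcal F(\mathcal D,\sigma)=\{g:\ \|g\|_{\mathsf k}\le B,\ |g(x_t)-y_t|\le\sigma\text{ for all }t\}.$$
The *optimal interval* at $x$ is $\{g(x):g\in\mathcal F(\mathcal D,\sigma)\}$, which a convex program computes [5]. An interval is *sound* if it contains the optimal one. The sound intervals used in [1] are
$$\bigcap_{t\le T}\Big[\mu_t(x)\pm\beta_t\sqrt{\mathrm{var}_t(x)}\Big],\qquad\beta_t^2=B^2-y_{1:t}^{\top}(K_t+\sigma^2I)^{-1}y_{1:t}+t.\tag{2}$$
Here $K_t$, $\mu_t$ and $\mathrm{var}_t$ are the kernel matrix, posterior mean and posterior variance for the first $t$ samples, with noise variance $\sigma^2$.

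Let $\mathcal I=(\mathcal I_i(x))$ be sound intervals, and let $0<\zeta\le\varepsilon$. The symbolic model $S[\mathcal I]$ has states $\zeta\mathbb Z^n$ and a finite grid of inputs. A state $x^+$ is a $u$-successor of $x$ if
$$x_i^+\in f_i(x,u)+\mathcal I_i(x)+[-\rho,\rho]\ \text{ for all }i,\qquad\rho=\sigma+L_f\varepsilon+L\sqrt\varepsilon+\zeta,$$
where $L$ is a Hölder-$\frac12$ constant for the functions of norm at most $B$.

The relation $\|x-x'\|_\infty\le\varepsilon$ is an $\varepsilon$-approximate alternating simulation relation ($\varepsilon$-ASR) from $S[\mathcal I]$ to (1), so controllers for the model refine to the plant. This is [1, Proposition 1], whose proof uses the intervals only through $d_i(x)\in\mathcal I_i(x)$.

Let $\mathcal Q_0$ be the set of grid states whose $\varepsilon$-ball in $\|\cdot\|_\infty$ lies in $\mathcal X$. The safety game returns the largest $W[\mathcal I]\subseteq\mathcal Q_0$ in which every state has an input with all successors in $W[\mathcal I]$. Narrowing the intervals removes transitions and can only enlarge $W[\mathcal I]$.

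### 3.3 The goal and an overview of the approach

For a finite set $Y$ of sampled states, let
$$\Delta_Y(x)=\max\{g(x):\ \|g\|_{\mathsf k}\le B,\ |g|\le\sigma\text{ on }Y\}.$$
As usual in optimal recovery [20], this is the worst-case half-width of the optimal interval. Indeed, half the difference of two elements of $\mathcal F(\mathcal D,\sigma)$ is feasible in this maximum, and zero outputs give exactly $[-\Delta_Y(x),\Delta_Y(x)]$. The choice $g=\sigma\mathsf k(\cdot,x)$ shows that $\Delta_Y(x)\ge\sigma$.

**Definition 1.** For $0<\eta\le1$, let $T^*(\mathcal X,\eta)$ be the least size of a set $Y\subseteq\mathcal X$ with $\Delta_Y\le(1+\eta)\sigma$ on $\mathcal X$. □

Adaptive sampling in $\mathcal X$ cannot guarantee this half-width with fewer samples, since it must also succeed when all outputs are zero.

**Definition 2.** For compact $X$ and $0<\delta<1$, let $N_{\mathsf k}(X,\delta)$ be the least codimension of a closed subspace of $\mathcal H_{\mathsf k}$ on which $|g(x)|\le\delta\|g\|_{\mathsf k}$ for all $x\in X$. Equivalently, it is the least rank of an orthogonal projection $F$ with $\|(I-F)\mathsf k(\cdot,x)\|\le\delta$ on $X$. □

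This number is finite and at least one. With $\delta=2\sigma/B$, it is the least number of exact continuous linear measurements that determine $d_i$ to within $2\sigma$ on $X$. If $\Delta_Y\le2\sigma$ on $\mathcal X$, the functions vanishing on $Y$ form an admissible subspace. Hence
$$T^*(\mathcal X,\eta)\ge N_{\mathsf k}(\mathcal X,\delta).\tag{3}$$

Our goal is to reverse (3). We introduce two auxiliary GPs whose variance ratio bounds the functions of interest. Section 4 compares their effective dimensions. Section 5 uses this comparison to make the ratio bounded with few points.

## 4 Effective dimensions of products of kernels

In this section we show that multiplying Gaussian kernels increases approximate dimension by at most a constant factor, on any set.

### 4.1 Raising the accuracy to a power

Since $\mathsf k_{a+b}=\mathsf k_a\mathsf k_b$, the map $\phi^x_{a+b}\mapsto\phi^x_a\otimes\phi^x_b$ extends to an isometry $U_{a,b}:\mathcal H_{a+b}\to\mathcal H_a\otimes\mathcal H_b$. Its adjoint sends $g\otimes h$ to $gh$. We start with a Fock-space computation of a standard type.

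**Lemma 2.** For every positive trace-class operator $A$ on $\mathcal H_a$,
$$\operatorname{tr}U_{a,b}^*(A\otimes I)U_{a,b}=(1+b/a)^\nu\operatorname{tr}A.$$

*Proof.* It suffices to take $A=gg^*$ with $g=\sum_\alpha g_\alpha e^a_\alpha$. The left side is then $\sum_\beta\|ge^b_\beta\|^2_{a+b}$. With $\theta=a/(a+b)$, (K3) gives
$$e^a_\alpha e^b_\beta=\Big[\tbinom{\alpha+\beta}{\alpha}\theta^{|\alpha|}(1-\theta)^{|\beta|}\Big]^{1/2}e^{a+b}_{\alpha+\beta}.$$
For fixed $\beta$ these functions are orthogonal. The binomial series gives $\sum_\beta\binom{\alpha+\beta}{\alpha}(1-\theta)^{|\beta|}=\theta^{-|\alpha|-\nu}$. The left side therefore equals $\theta^{-\nu}\sum_\alpha g_\alpha^2$. □

**Definition 3.** Let $D,R\ge1$. A *$(D,R)$-filter* for $X$ in $\mathcal H_a$ is an operator $0\preceq\Pi\preceq I$ with $\operatorname{tr}(I-\Pi)\le D$ and $\|\Pi\phi_a^x\|\le1/R$ for all $x\in X$. □

**Lemma 3.** Let $X\subset\mathbb R^\nu$ be compact, $\delta\le1/4$ and $N=N_{\mathsf k_1}(X,\delta)$. For every integer $J\ge2$, there is a $(2J^\nu N,\delta^{-J/4})$-filter for $X$ in $\mathcal H_J$.

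*Proof.* Let $F$ be the projection of Definition 2. Let $U_J:\mathcal H_J\to\mathcal H_1^{\otimes J}$ be the isometry with $U_J\phi_J^x=(\phi_1^x)^{\otimes J}$, and let $F_i$ act as $F$ on the $i$-th factor. Since $U_J=(I\otimes U_{J-1})U_{1,J-1}$, Lemma 2 and symmetry give $\operatorname{tr}U_J^*F_iU_J=J^\nu N$ for each $i$.

Let $Q$ be the spectral projection of $\sum_iF_i$ for the eigenvalues at most $J/2$, and set $\Pi=U_J^*QU_J$. From $I-Q\preceq\frac2J\sum_iF_i$ we get $\operatorname{tr}(I-\Pi)\le2J^\nu N$.

For $x\in X$, put $p=\|(I-F)\phi_1^x\|^2\le\delta^2$. Then $\|Q(\phi_1^x)^{\otimes J}\|^2$ is the probability of at least $J/2$ successes in $J$ independent trials of probability $p$. Thus
$$\|\Pi\phi_J^x\|^2\le2^Jp^{J/2}\le(2\delta)^J\le\delta^{J/2}.\qquad\square$$

Lemma 3 means that we may shorten the length scale and raise the accuracy to a power, at a cost that does not depend on $X$ or $\delta$.

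### 4.2 Comparing two Gaussian processes

Fix $a>0$ and $R\ge1$, and put $\psi_1^x=\phi_a^x$ and $\psi_2^x=R\phi_{2a}^x$. A *weight* is a finitely supported function $w:X\to[0,\infty)$. For $i=1,2$, let $\Sigma_i(w)=\sum_xw_x\psi_i^x\psi_i^{x*}$ and
$$V_i(x;w)=\langle\psi_i^x,(I+\Sigma_i)^{-1}\psi_i^x\rangle,\quad M_i(w)=\operatorname{tr}\Sigma_i(I+\Sigma_i)^{-1},\quad\Gamma_i(w)=\ln\det(I+\Sigma_i).$$
These are the posterior variance, the effective dimension and twice the information gain for the priors $\mathsf k_a$ and $R^2\mathsf k_{2a}$, with noise variance $1/w_x$ at $x$. The eigenvalues of $\Sigma_i$ show that $M_i(\theta w)$ is non-decreasing in $\theta$, and that
$$\theta\tfrac{d}{d\theta}\Gamma_i(\theta w)=M_i(\theta w)\ge\theta M_i(w),\qquad0<\theta\le1.\tag{4}$$

**Lemma 4.** If $X$ has a $(D,R)$-filter in $\mathcal H_a$, then every weight satisfies
$$M_2(w)\le(2^\nu+1)M_1(w)+2^\nu D,\tag{5}$$
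$$M_2(w/R^2)\le(2^\nu+1)M_1(w).\tag{6}$$

*Proof.* Let $P=(I+\Sigma_1(w))^{-1}$ and $Z=U_{a,a}^*(P\otimes\Pi)U_{a,a}$, so that $0\preceq Z\preceq I$. A unit eigenvector $e$ of $\Sigma_2$ with eigenvalue $\mu$ satisfies
$$\frac{\mu}{1+\mu}=\min_v\big(\|e-v\|^2+\mu\|v\|^2\big)\le\|e-Ze\|^2+\mu\|Ze\|^2.$$
Summing over an eigenbasis and using $(I-Z)^2\preceq I-Z$ gives
$$M_2(w)\le\operatorname{tr}(I-Z)+\operatorname{tr}Z\Sigma_2Z.$$
We have $I-P\otimes\Pi\preceq(I-P)\otimes I+I\otimes(I-\Pi)$ and $\operatorname{tr}(I-P)=M_1(w)$. By Lemma 2, the first trace is at most $2^\nu(M_1(w)+D)$. The second is at most
$$R^2\sum_xw_x\|P\phi_a^x\|^2\|\Pi\phi_a^x\|^2\le\operatorname{tr}P\Sigma_1P\le M_1(w).$$
This proves (5). The same argument with $\Pi=I$ and $\Sigma_2(w/R^2)$ proves (6). □

## 5 Selecting the training data

In this section we present the selection algorithm and derive the main results. Put
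$$\lambda=2^{\nu+1}+1,\qquad\Phi(w)=\Gamma_2(w)-\lambda\Gamma_1(w).$$
The exploration rule of [1] seeks a state of large variance. Algorithm 1 instead seeks a state where the *ratio* of two variances is large. It takes no measurements while it runs.

> **Algorithm 1** (selection of states).
>
> **Input:** a compact set $X\subset\mathbb R^\nu$ and parameters $a,R$. **Output:** a finite set $Y\subseteq X$.
>
> 1. Set $w\leftarrow0$.
> 2. While $\Phi(w/2)\ge\Phi(w)+1/2$, set $w\leftarrow w/2$.
> 3. Find $x\in X$ maximizing $V_2(x;w)/V_1(x;w)$. If the ratio exceeds $4\lambda$, add $1/(\lambda V_1(x;w))$ to $w_x$ and return to line 2.
> 4. With $P_i=(I+\Sigma_i(w))^{-1}$, apply Lemma 1 to the vectors $z_x=\sqrt{w_x}\,(P_1^{1/2}\psi_1^x\oplus P_2^{1/2}\psi_2^x)$.
> 5. Return the support $Y$ of the weight $w'_x=c_xw_x$.

**Lemma 5.** Suppose that $X$ has a $(D,R)$-filter in $\mathcal H_a$. Then Algorithm 1 stops after at most $2^{\nu+4}D\ln R$ updates, and $|Y|\le C2^\nu D$ with $C$ absolute. Every $h$ with $\|h\|_a\le R$ and $|h|\le1$ on $Y$ satisfies $h^2\le30\cdot2^\nu$ on $X$.

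*Proof.* The loop in line 2 always ends, because $\Phi(\theta w)$ is bounded for $\theta\in[0,1]$. If $M_1(w)>2D$, then (4) and (5) give
$$\Phi(w/2)-\Phi(w)=\int_{1/2}^1(\lambda M_1-M_2)(\theta w)\frac{d\theta}\theta\ge2^\nu D\int_{1/2}^1(2\theta-1)\frac{d\theta}\theta=2^\nu D(1-\ln2)>\frac12.$$
Hence, whenever line 3 is reached,
$$M_1(w)\le2D,\qquad M_2(w)\le2^{\nu+2}D.\tag{7}$$
Integrating (6) by means of (4) gives $\Gamma_2(w/R^2)\le\lambda\Gamma_1(w)$. So at line 3,
$$\Phi(w)\le\Gamma_2(w)-\Gamma_2(w/R^2)\le2M_2(w)\ln R\le2^{\nu+3}D\ln R.$$
Adding $t$ to $w_x$ raises $\Gamma_i$ by $\ln(1+tV_i(x;w))$. An update in line 3 thus raises $\Phi$ by at least $\ln5-\lambda\ln(1+1/\lambda)>1/2$. Each halving also raises it by at least $1/2$. Since $\Phi(0)=0$, the bound on the number of updates follows.

In line 4, the positive operator $\sum_xz_xz_x^*$ has diagonal blocks $P_i^{1/2}\Sigma_iP_i^{1/2}\preceq I$. Its norm is therefore at most $2$, and its trace is $M_1+M_2\le2^{\nu+3}D$ by (7). Lemma 1 gives the bound on $|Y|$ and, on each diagonal block,
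$$\tfrac12(I+\Sigma_i(w))\preceq I+\Sigma_i(w')\preceq\tfrac32(I+\Sigma_i(w)).$$
Consequently $V_2(x;w')\le12\lambda V_1(x;w')$ on $X$.

Finally, fix $x\in X$ and evaluate all quantities at $w'$. The function $p=(I+\Sigma_1)^{-1}\phi_a^x$ satisfies
$$p(x)=\|p\|_a^2+\sum_yw'_yp(y)^2=V_1(x)>0.$$
Let $G=hp/R\in\mathcal H_{2a}$, so that $\langle G,\psi_2^y\rangle=h(y)p(y)$. By (K1) and the assumptions on $h$, we have $\langle G,(I+\Sigma_2)G\rangle\le V_1(x)$. The Cauchy–Schwarz inequality gives $h(x)^2V_1(x)^2\le V_1(x)V_2(x)$. Hence $h(x)^2\le12\lambda\le30\cdot2^\nu$. □

Lemma 3 now lets us reduce the constant to $1+\eta$.

**Proposition 1.** Let $X\subset\mathbb R^\nu$ be compact, $a_0>0$, $0<\delta\le1/4$ and $0<\eta\le1$, and let $q\ge1$ be an integer. There is $Y\subseteq X$ with
$$|Y|\le(Cq\nu/\sqrt\eta)^\nu N_{\mathsf k_{a_0}}(X,\delta)$$
such that $\|h\|_{qa_0}\le2\delta^{-q}$ and $|h|\le1$ on $Y$ imply $|h|\le1+\eta$ on $X$. The constant $C$ is absolute.

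*Proof.* Rescale so that $a_0=1$. Put $j=\lceil4\nu/\sqrt\eta\rceil$ and $J=12qj$. Run Algorithm 1 with $a=J$ and $R=\delta^{-3qj}$. Lemmas 3 and 5 give the bound on $|Y|$.

Given $h$ and $z\in X$, let $H=\phi^z_{qj}\,\mathsf T_j(h)$. Then $|H|\le1$ on $Y$. For $0\le i\le j$, the function $\phi^z_{qj}h^i$ has norm at most $(2\delta^{-q})^j$ in $\mathcal H_{q(i+j)}$. By (K2), passing to $\mathcal H_J$ costs a factor of at most $12^{\nu/4}\le2^j$. Hence
$$\|H\|_J\le(12\delta^{-q})^j\le R.$$
Lemma 5 gives $|\mathsf T_j(h(z))|<2^{(\nu+5)/2}$. On the other hand, if $|t|\ge1+\eta$, then
$$|\mathsf T_j(t)|\ge\tfrac12(1+\sqrt\eta)^j\ge2^{j\sqrt\eta-1}\ge2^{4\nu-1}\ge2^{(\nu+5)/2}.$$
Thus $|h(z)|<1+\eta$. □

### 5.1 The optimal number of samples

The lower bounds use functions with one narrow peak.

**Lemma 6.** Let $m\ge3$ be odd, $r\ge1$ an integer, $\ell>0$ and $z\in\mathbb R^n$. There is $g_z\in\mathcal H_1$ with $g_z(z)=1$,
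$$g_z(x)^2\le\Big(1+\frac{m^2|x-z|^2}{9\ell^2}\Big)^{-r}\ \text{ for }|x-z|\le\ell,\qquad\|g_z\|_1\le3^{mr}\max\Big\{1,\frac{nmr}{\ell^2}\Big\}^{r(m-1)/2}.$$

The proof is given in Appendix A. We also need an estimate of $N$. If $F$ projects onto the $e^1_\alpha$ with $|\alpha|<m$, then (K3) gives
$$\operatorname{rank}F=\binom{m-1+n}{n},\qquad\|(I-F)\phi_1^x\|^2=e^{-2|x|^2}\sum_{l\ge m}\frac{(2|x|^2)^l}{l!}\le\frac{(2|x|^2)^m}{m!}.\tag{8}$$

**Theorem 1.** Suppose that Assumption 1 holds with the Gaussian kernel, and write $N=N_{\mathsf k}(\mathcal X,\delta)$.

(i) There is an absolute constant $C$ such that, for every $n$, every compact $\mathcal X\subset\mathbb R^n$ and every $0<\eta\le1$,
$$N\le T^*(\mathcal X,\eta)\le\Big(\frac{Cn}{\sqrt\eta}\Big)^nN.$$

(ii) For every $n$, there are $\mathcal X$ and $\delta$, with $N$ arbitrarily large, such that for all $0<\eta\le1$,
$$T^*(\mathcal X,\eta)\ge\Big(\frac{n}{100\sqrt\eta}\Big)^nN.$$

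*Proof.* For (i), use (3), and apply Proposition 1 with $a_0=q=1$ to $h=g/\sigma$.

For (ii), fix an odd $m\ge\max\{n,3\}$. Let $\mathcal X$ be the Euclidean ball of radius $\varrho$ about the origin, let $B/\sigma=\varrho^{1/2-m}$, and take $\varrho$ small. By (8),
$$N\le\binom{m-1+n}{n}\le(2em/n)^n.$$
Apply Lemma 6 with $r=1$ and $\ell=2\varrho$. Since $\|g_z\|_1=O(\varrho^{1-m})$, we have $3\sigma\|g_z\|_1\le B$ for small $\varrho$.

Suppose that some $z\in\mathcal X$ has distance at least $9\ell\sqrt\eta/m$ from a set $Y\subseteq\mathcal X$. Because $(1+2\eta)^2\le1+9\eta$, the function $(1+2\eta)\sigma g_z$ is bounded by $\sigma$ on $Y$. Hence $\Delta_Y(z)\ge(1+2\eta)\sigma$.

For a set $Y$ as in Definition 1, the balls of radius $18\varrho\sqrt\eta/m$ about its points must therefore cover $\mathcal X$. Comparing volumes gives $|Y|\ge(m/(18\sqrt\eta))^n$. The claimed bound follows because $36e<100$. By (i), $N$ tends to infinity with $m$. □

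Theorem 1 means that, in fixed dimension, adversarial noise and the restriction to point samples together cost only a constant factor.

### 5.2 Inverse multiquadric kernels and data from a trajectory

A trajectory of (1) cannot in general be steered exactly to prescribed states. However, Proposition 1 applies to any set, including the set of states that were actually visited. The next lemma allows us to treat both kernels at once.

**Lemma 7.** Suppose that Assumption 1 holds and that $\delta$ is small enough in terms of $n$ and $\mathsf k$. There is $a_0>0$ such that the following hold with $b=14a_0$.

(i) $N_{\mathsf k_{a_0}}(X,\sqrt\delta)\le N_{\mathsf k}(X,\delta)$ for every compact $X\subset\mathbb R^n$.

(ii) Every $h\in\mathcal H_{\mathsf k}$ splits as $h'+h''$, where $\sup|h''|\le\delta^3\|h\|_{\mathsf k}$ and $\|h'\phi_b^z\|_{2b}\le2^{n/4}\|h\|_{\mathsf k}$ for all $z$.

The proof is given in Appendix B.

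**Theorem 2.** Suppose that Assumption 1 holds. There are $\delta_0,C>0$, depending only on $n$ and $\mathsf k$, such that the following hold when $\delta\le\delta_0$ and $\delta\le\eta\le1$.

(i) $T^*(\mathcal X,\eta)\le C\eta^{-n/2}N_{\mathsf k}(\mathcal X,\delta)$ for every compact $\mathcal X$.

(ii) Let $\mathcal D$ be any finite data set with $\mathcal F(\mathcal D,\sigma)\ne\varnothing$, and let $X$ be its set of states. There is $\mathcal D'\subseteq\mathcal D$ with $|\mathcal D'|\le C\eta^{-(n+1)/2}N_{\mathsf k}(X,\delta)$ and
$$\mathcal F(\mathcal D,\sigma)\subseteq\mathcal F(\mathcal D',\sigma)\subseteq\mathcal F(\mathcal D,(1+\eta)\sigma).\tag{9}$$

*Proof.* We use Proposition 1 with the $a_0$ of Lemma 7, with $q=28$, and with $\delta^{1/4}$ and $\eta/2$ in place of $\delta$ and $\eta$. It then applies to functions of norm at most $2\delta^{-7}$ in $\mathcal H_{2b}$. Put $\kappa=4\delta^2$. For small $\delta_0$ we have $\kappa\le\eta/8$, so
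$$(1+\eta/2)(1+\kappa)+\kappa\le1+\eta.\tag{10}$$

For (i), let $Y$ be the set obtained for $\mathcal X$. Its size is bounded by Lemma 7(i). Let $h=g/\sigma$, where $\|g\|_{\mathsf k}\le B$ and $|g|\le\sigma$ on $Y$. Then $|h''|\le\kappa$. For $z\in\mathcal X$, the function $h'\phi_b^z/(1+\kappa)$ meets the conditions of Proposition 1. Evaluating it at $z$ and using (10) gives $|h(z)|\le1+\eta$.

For (ii), we treat the residual as an extra coordinate. Fix $g_0\in\mathcal F(\mathcal D,\sigma)$ and put
$$r_t=\frac{y_t-g_0(x_t)}\sigma\in[-1,1],\qquad\tau=\sqrt{\delta/a_0},\qquad\tilde X=\{(x_t,\tau r_t)\}\subset\mathbb R^{n+1}.$$
Let $F$ attain $N_{\mathsf k_{a_0}}(X,\sqrt\delta)$, and let $F_0$ project onto $\phi^0_{a_0}$ in one variable. For $(x,s)\in\tilde X$,
$$\|(F\otimes F_0)(\phi^x_{a_0}\otimes\phi^s_{a_0})\|^2\ge(1-\delta)e^{-2\delta}\ge1-3\delta.$$
Since $\sqrt{3\delta}\le\delta^{1/4}$, we get $N_{\mathsf k_{a_0}}(\tilde X,\delta^{1/4})\le N_{\mathsf k}(X,\delta)$. Apply Proposition 1 to $\tilde X$, and let $\mathcal D'$ contain one sample for each selected point. This gives the size bound and the first inclusion in (9).

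Now let $g\in\mathcal F(\mathcal D',\sigma)$ and $h=(g-g_0)/\sigma$. Then $\|h\|_{\mathsf k}\le4/\delta$ and $|h''|\le\kappa$. For any sample $t$ of $\mathcal D$, define
$$G(x,s)=\phi_b^{x_t}(x)\,e^{-2b(s-\tau r_t)^2}\big(h'(x)-s/\tau\big).$$
Writing $s/\tau=r_t+(s-\tau r_t)/\tau$ and using Lemma 7(ii), (K2) and (K3), we obtain
$$\|G\|_{2b}\le2^{n/4}\Big(\frac4\delta+1+\frac1{2\tau\sqrt b}\Big)\le\frac{6\cdot2^{n/4}}\delta\le2\delta^{-7}.$$
For every sample $t'$ we have $h(x_{t'})-r_{t'}=(g(x_{t'})-y_{t'})/\sigma$. Thus $|G|\le1+\kappa$ at the selected points. Apply Proposition 1 to $G/(1+\kappa)$, evaluate at $(x_t,\tau r_t)$, and use (10). This yields $|g(x_t)-y_t|\le(1+\eta)\sigma$, which is the second inclusion. □

**Corollary 1.** Under the conditions of Theorem 2, reduce the data of a trajectory in $\mathcal X$ coordinate by coordinate, and let $\mathcal I$ be the optimal intervals of the retained data. Then each coordinate uses at most $C\eta^{-(n+1)/2}N_{\mathsf k}(\mathcal X,\delta)$ samples, and there is an $\varepsilon$-ASR from $S[\mathcal I]$ to (1). If $\mathcal I^+$ is sound for the full data with noise bound $(1+\eta)\sigma$, then every transition of $S[\mathcal I]$ is a transition of $S[\mathcal I^+]$, and $W[\mathcal I^+]\subseteq W[\mathcal I]$.

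*Proof.* The number $N_{\mathsf k}(X,\delta)$ is monotone in $X$, and (9) gives $d_i(x)\in\mathcal I_i(x)\subseteq\mathcal I_i^+(x)$. Now apply Section 3.2. □

**Remark 1** *(On the computational load).* In [1], the cost of one transition grows with the length of the trajectory. After the reduction in Corollary 1, the size of the convex program at each symbolic state is bounded independently of that length. The reduction itself still reads the full data, but it is shared by all symbolic states. □

## 6 An example

In this section we show that the intervals (2) can need far more samples than optimal intervals, even for a safety specification.

Let $n\ge2$, $\mathsf k=\mathsf k_1$, $B=1$, $f(x,u)=u$ and $\mathcal U=[0,1]^n$. Suppose that $1/(24\sigma)$ is an integer. The safe set consists of parallel lanes of width $12\sigma$:
$$\mathcal X=\Big\{x\in[0,1]^n:\ x_1\in\bigcup_{0\le l<1/(24\sigma)}[24l\sigma,(24l+12)\sigma]\Big\}.$$
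States and inputs are discretized with any step $\zeta=\varepsilon$ satisfying $L\sqrt\zeta+\zeta\le\sigma$. Then $\rho\le2\sigma$, and $|\mathcal Q_0|$ is of order $\zeta^{-n}$. The data are generated with $d=0$ and $v_t=0$, which the learner does not know. Put $\Lambda=\ln(1/\sigma)$ and $m_*=\Lambda/\ln\Lambda$.

**Theorem 3.** For this system and all sufficiently small $\sigma$, the following hold with constants depending only on $n$. The $T$ sampled states may be chosen freely in $\mathcal X$, in any order.

(i) With optimal intervals, some $T\le Cm_*^n$ samples give $W=\mathcal Q_0$. With any sound intervals, $|W|\ge|\mathcal Q_0|/2$ requires $T\ge cm_*^n$.

(ii) With the intervals (2), $|W|\ge|\mathcal Q_0|/2$ requires $T\ge\exp(c\zeta^{-n})\ge\exp(c\sigma^{-n})$.

(iii) Replace the $t$-th interval in (2) by the optimal interval for noise energy at most $t\sigma^2$, as in [6]. Then $|W|\ge|\mathcal Q_0|/2$ still requires $T\ge\exp(cm_*^n)$.

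*Proof.* Estimate (8) with $m=\lceil3m_*\rceil$ gives $N_{\mathsf k}(\mathcal X,\delta)\le Cm_*^n$. By Theorem 1 with $\eta=1$, some $Cm_*^n$ samples give intervals inside $[-2\sigma,2\sigma]$ on $\mathcal X$. Choose a grid input $u$ within $\zeta$ of $(6\sigma,\frac12,\dots,\frac12)$. From any state of $\mathcal Q_0$, all $u$-successors lie in $u+[-4\sigma,4\sigma]^n$, and hence in $\mathcal Q_0$. Thus $W=\mathcal Q_0$.

For the lower bound in (i), it suffices to treat optimal intervals. All three kinds of intervals are then symmetric about zero. The successors of a winning state under a winning input must lie in one lane, because the gaps are wider than $\zeta$. Since $\rho\ge\zeta$, *every winning state has half-width at most $6\sigma$*.

Apply Lemma 6 with $r=n$ and $\ell=\sqrt n$, so that $\|g_z\|_1\le e^{Cm\ln m}$. For each integer $l\ge0$, we can therefore choose an odd $m_l$ of order $(\Lambda+l)/\ln(\Lambda+l)$ whose peak functions $g_{z,l}$ satisfy
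$$\sigma^2\|g_{z,l}\|_1^2\le2^lm_l^{-n}.\tag{11}$$
For $x,z\in[0,1]^n$, Lemma 6 also gives $g_{z,l}(x)^2\le\prod_i\big(1+m_l^2(x_i-z_i)^2/(9n)\big)^{-1}$. Comparing each one-dimensional sum with an integral yields
$$\frac1{|\mathcal Q_0|}\sum_{z\in\mathcal Q_0}g_{z,l}(x)^2\le C(m_l^{-n}+\zeta^n).\tag{12}$$

Consider (ii). The $t$-th interval in (2) has half-width $\Delta_t(z)=\sqrt{(1+t)\mathrm{var}_t(z)}$. For any $g$ with $g(z)=1$, the Cauchy–Schwarz inequality gives
$$\mathrm{var}_t(z)^{-1}\le\|g\|_1^2+\sigma^{-2}\sum_{t'\le t}g(x_{t'})^2.$$
Suppose that $\Delta_t(z)\le6\sigma$ for some $t\le T$ with $2^l\le t<2^{l+1}$. By (11),
$$\frac1{36}\le m_l^{-n}+2^{-l}\sum_{t'\le\min\{T,2^{l+1}\}}g_{z,l}(x_{t'})^2.\tag{13}$$
By (12) and Markov's inequality, (13) holds for a fraction of at most $C(m_l^{-n}+\zeta^n)$ of the states. Summing over $l\le\log_2T$ gives
$$\frac{|W|}{|\mathcal Q_0|}\le C\Lambda^{1-n}(\ln\Lambda)^n+C\zeta^n\log_2(2T).$$
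The first term tends to zero with $\sigma$, since $n\ge2$. This proves (ii).

In (iii), the half-width at time $t$ is the maximum of $g(z)$ subject to $\|g\|_1\le1$ and $\sum_{t'\le t}g(x_{t'})^2\le t\sigma^2$. Scaling $g_{z,0}$ to satisfy both constraints shows that
$$\frac{\sigma^2}{\Delta_t(z)^2}\le m_0^{-n}+\frac1t\sum_{t'\le t}g_{z,0}(x_{t'})^2.$$
Since $\zeta\le1/m_0$, the same summation gives $|W|/|\mathcal Q_0|\le Cm_*^{-n}\log_2(2T)$. This proves (iii).

For optimal intervals, scaling gives $\sigma^2/\Delta_Y(z)^2\le m_0^{-n}+\sum_{y\in Y}g_{z,0}(y)^2$. Hence $|W|/|\mathcal Q_0|\le Cm_*^{-n}(1+T)$, which completes (i). □

**Remark 2** *(On the source of the gap).* The bound (2) uses the noise assumption only through the total noise energy of the first $t$ samples. Part (iii) shows that this alone causes an exponential loss in the example. Neither another exploration rule nor another choice of the scalar regularization parameter can remove it. □

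## 7 Conclusions and future works

For the Gaussian kernel and $B\ge8\sigma$, we determined how many freely chosen samples are needed for intervals of half-width $(1+\eta)\sigma$. On every compact set, this number is proportional to the number of exact linear measurements needed for accuracy $2\sigma$, and the worst-case factor is $(\Theta(n/\sqrt\eta))^n$. For small noise and $\eta\ge2\sigma/B$, linear bounds also hold for inverse multiquadric kernels and for data retained from an arbitrary trajectory.

Two questions remain open. We have not shown that the exponent $(n+1)/2$ in Theorem 2(ii) is necessary, and it may be possible to lower it to $n/2$. Also, our upper bounds count the samples that a symbolic model uses. They do not bound the time that a safe controller needs to collect them.

## Appendix A. Proof of Lemma 6

Let $t=|x-z|/\ell$, $p=(-1)^{(m-1)/2}\mathsf T_m(t)/(mt)$ and $g_z=p^r\phi_1^z$. Since $m$ is odd, $p$ is a polynomial in $t^2$. For $t=\sin\theta$ with $0\le\theta\le\pi/2$,
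$$p=\frac{\sin m\theta}{m\sin\theta}=\frac1m\sum_{|l|\le(m-1)/2}\cos2l\theta.$$
In particular, $g_z(z)=1$.

If $mt\ge2$, then $p^2\le(mt)^{-2}\le(1+m^2t^2/9)^{-1}$. If $mt<2$, then $m\theta<\pi$. Using $\cos s\le1-2s^2/\pi^2$ for $|s|\le\pi$, we get
$$0\le p\le1-\frac{2(m^2-1)}{3\pi^2}\theta^2\le1-\frac{m^2t^2}{18}.$$
The inequality $(1-s)^2\le(1+2s)^{-1}$ on $[0,1]$ now gives the pointwise bound.

For the norm, translate $z$ to the origin and write $p^r=\sum_{i\le r(m-1)/2}c_it^{2i}$, where $\sum_i|c_i|\le3^{mr}$. The polynomial $|x|^{2i}$ is a sum of $n^i$ monomials of degree $2i$. By (K3), each of them, multiplied by $e^{-|x|^2}$, has norm at most $\sqrt{(2i)!}\le(mr)^i$. The triangle inequality completes the proof. □

## Appendix B. Proof of Lemma 7

For the Gaussian kernel, take $a_0=1$ and $h''=0$, and use (K1) and (K2).

The inverse multiquadric kernel equals $\int_0^\infty\mathsf k_a\,d\omega(a)$, where $\omega$ is the probability measure with density proportional to $a^{\gamma-1}e^{-a}$. Take $a_0=\frac12\ln(1/\delta)$, so that $e^{-a_0}=\sqrt\delta$ and $e^{-b}=\delta^7$. For small $\delta$,
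$$\omega([a_0,2a_0])\ge2^{n/2}\delta,\qquad\omega((b,\infty))\le\delta^6.$$

The first inequality and (K2) give $\delta\mathsf k_{a_0}\preceq\mathsf k$, and so $\|g\|_{\mathsf k}\le\delta^{-1/2}\|g\|_{a_0}$. Intersecting the subspace of Definition 2 with $\mathcal H_{a_0}$ proves (i).

For (ii), split the integral at $b$ to get $\mathsf k=\mathsf k'+\mathsf k''$, and split $h$ accordingly by (K1). Since $\mathsf k''(x,x)\le\delta^6$, we have $|h''|\le\delta^3\|h\|_{\mathsf k}$. By (K2),
$$\mathsf k'\mathsf k_b=\int_0^b\mathsf k_{a+b}\,d\omega(a)\preceq2^{n/2}\mathsf k_{2b}.$$
The bound on $\|h'\phi_b^z\|_{2b}$ follows from (K1). □
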